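# Sharp Many-User Capacity Approximation for Queue-Length Sensitive Systems with Regular Renewal Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that $K$ independent, identically distributed renewal sources send coded symbols through a stable single-server queue, and that the noise on a symbol depends on the queue length it finds. Seo, Chatterjee, and Varshney showed that the capacity approaches that of the $\mathsf{M/GI/1}$ system. Their error bound involves an auxiliary time window and is at best of order $(\log K)^2/K$.

We find the worst-case rate when the inter-arrival times are rescaled copies of a fixed law whose density satisfies a regularity condition. At a fixed load, a finite $p$th moment of the service time, $p\ge1$, gives an error $O(K^{-\min\{p-1/2,1\}})$. For $p<3/2$, this is the exact worst-case order for every regular non-Poisson source. If the $3/2$ moment is finite, or if the channel is the same for all long queues, we also compute the coefficient of $1/K$. Finally, for any fixed inter-arrival density, regular or not, the convergence is uniform over service laws of a given load.

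## I. Introduction

A shared buffer can degrade data as well as delay it. A congested base station coarsens packets, and an overloaded human operator makes more mistakes. Chatterjee, Seo, and Varshney [2] modeled such effects by letting the length of a queue select the channel. When many transmitters share the queue, the capacity depends on a queue-length law that generally has no usable closed form. A designer will then treat the arrivals as Poisson, and needs to know the resulting error.

Seo, Chatterjee, and Varshney [1] justified this step. Let $C_K$ be the capacity per symbol with $K$ sparse users, and let $C^*$ be the $\mathsf{M/GI/1}$ capacity. Their main result [1, Thm. 3] bounds $|C_K-C^*|$ by a multiple of
$$\epsilon+g_1(K,B)+|B|^2/K. \tag{1}$$
Here $B=[-T,T)$ is a time window, and $g_1(K,B)$ is the mean number of arrivals in $B$ from users who send at least twice in $B$. In their proof, $\epsilon$ bounds the probability that no busy period begins in $(-T,0]$. For Poisson arrivals of rate $\lambda$ and service time $S$, this probability is at least $\max\{e^{-\lambda T},\lambda\mathbb E(S-T)^+\}$. Thus (1) is at least of order $(\log K)^2/K$ for every window. It is at least of order $K^{-(\alpha-1)/(\alpha+1)}$ if $S$ has a Pareto tail of index $\alpha$.

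We compare the two stationary queues directly. For arbitrary inter-arrival densities, Thm. 1 gains a factor of order $\lambda|B|$ in the last two terms of (1). It also gives a bound that depends on the service law only through the load $\rho=\lambda\mathbb ES<1$.

Our main result, Thm. 2, concerns identical users whose normalized inter-arrival law is regular (Def. 1). It implies
$$|C_K-C^*|\le\frac{\kappa c_{\max}}{K}\left(\frac1{(1-\rho)^2}+\frac{\mathbb E\big[\lambda S\sqrt{\min\{\lambda S,K\}}\big]}{1-\rho}\right),$$
where $\kappa$ depends only on that law and $c_{\max}$ is the largest capacity among the component channels. For a Pareto tail of index two, this replaces $K^{-1/3}$ by $K^{-1}$. For the same sources, Thm. 3 identifies the coefficient of $1/K$ when $\mathbb ES^{3/2}<\infty$. Thm. 4 shows that, for non-Poisson regular sources, neither the threshold $3/2$ nor the worst-case rates below it can be improved.

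The Poisson limit for superpositions is classical [3], and Chen and Xia [4] gave error bounds on finite windows. Cao and Ramanan [5] proved convergence of stationary overflow probabilities. Albin [6] observed by simulation that convergence slows at high load. Newell [7] explained this through the requirement $K(1-\rho)^2\gg1$, and Whitt [8] proved related heavy-traffic limits. We know of no rate for the capacity beyond (1).

Our method follows Barbour's generator approach to Stein's method [9]. Repeating such an argument to obtain a correction is in the spirit of [10]. Poisson's equation for $\mathsf{M/GI/1}$ waiting times was solved by Glynn [11], and Daly [12] developed Stein's method for single-birth chains. Applications of Stein's method to single-server queues include [13]–[15], whose targets are heavy-traffic limits. We also use the known covariance formula for the difference between arrival averages and time averages [16], [17].

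Sec. II sets up the model. Sec. III compares a queue with general input to the $\mathsf{M/GI/1}$ queue. Sec. IV contains the capacity results, and Sec. V concludes. The longer proofs are in the appendices.

## II. Preliminaries and System Model

### A. Renewal Processes

Let $A>0$ have mean one, density $a$, distribution function $F=1-\bar F$, and hazard rate $h=a/\bar F$. The age of a renewal process with inter-arrival time $A$ is a Markov process on $\{x\ge0:\bar F(x)>0\}$. Denote its semigroup by $\mathcal A_t$. Its stationary density is $\bar F$, and $\xi$ denotes a variable with this density. Note that $\mathbb Eh(\xi)=1$.

Let $u=\sum_{i\ge1}a^{*i}$ be the renewal density, and put
$$a_x(t)=\frac{a(x+t)}{\bar F(x)},\qquad m(x,t)=a_x(t)+(a_x*u)(t)-1 .$$
Given age $x$, the mean renewal rate $t$ time units later is $1+m(x,t)$. In particular, $m(x,0)=h(x)-1$ and $m(0,t)=u(t)-1$.

**Definition 1.** The law of $A$ is *regular* if $a\in C[0,\infty)\cap C^1(0,\infty)$ and
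$$a(x+t)+|a'(x+t)|\le w(x)\bar F(x)\beta(t)\qquad(x\ge0,\ t>0)$$
for some integrable $\beta$ and some nondecreasing $w\ge1$ with $\mathbb E[Aw(A)^2]<\infty$.

Examples include phase-type laws, gamma and Weibull laws of shape at least one, and lognormal laws. For each of these, $w$ can be taken to be a power of $1+x$. Throughout, $\kappa$ denotes a finite constant that depends only on the law of $A$ and may change between occurrences.

**Lemma 1.** *Let $A$ be regular.*

1. *There are a function $n$ and an integrable $\beta_1$ such that $m(x,t)=\int_t^\infty n(x,y)\,dy$ and $|n(x,y)|\le w(x)\beta_1(y)$.*
2. *We have $\mathcal A_sm(\cdot,t)=m(\cdot,s+t)$ and $\mathbb Em(\xi,t)=0$. The same identities hold for $n$ at almost every $t$.*
3. *There is a function $\bar w$ with $\mathcal A_s(w^2)\le\bar w$ for all $s\ge0$ and $\bar w(0)+\mathbb E\bar w(\xi)<\infty$.*

*Proof:* See App. A. ∎

### B. System Model

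We use the symmetric model of [1, Sec. IV-C]. The $K$ users send on independent stationary renewal processes with inter-arrival time $KA/\lambda$, so $\lambda$ is the exact total rate. The server is first-come, first-served. Service times are i.i.d. copies of $S>0$, independent of the arrivals, and $\rho=\lambda\mathbb ES<1$.

A symbol that finds $q$ jobs in the system passes through a channel $W_q$. As in [1], the alphabets are finite, the $W_q$ belong to a finite set $\mathcal W$, and only the decoders know the queue lengths. Put $c_{\max}=\max_{q,P_X}I(P_X,W_q)$. Let $b\ge0$ be the least integer such that $W_q$ is the same for all $q>b$, with $b=\infty$ if there is none.

Let $\pi_K$ be the stationary queue-length law seen by arrivals. Let $\pi^*_\nu$ be the corresponding law for Poisson arrivals of rate $\nu$, and put $\pi^*=\pi^*_\lambda$. We start from the capacity formulas of [1, Thms. 1 and 2], in bits per symbol:
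$$C_K=\max_{P_X}\sum_q\pi_K(q)I(P_X,W_q),\qquad C^*=\max_{P_X}\sum_q\pi^*(q)I(P_X,W_q).$$
The sum and individual capacities per unit time are $\lambda C_K$ and $\lambda C_K/K$. Writing $\pi f=\sum_q\pi(q)f(q)$, we have
$$|C_K-C^*|\le c_{\max}\sup_f|\pi_Kf-\pi^*f|, \tag{2}$$
where $f:\mathbb Z_+\to[0,1]$ ranges over functions that are constant on $\{q>b\}$. Below, $f$ always denotes such a function.

Theorems are stated for general $\lambda$. *In the remaining definitions, the lemmas, and the proofs, time is scaled so that $\lambda=1$ and $\mathbb ES=\rho$.*

Let $N$ be the arrival counting measure. The right-continuous queue state is $Z_s=(Q_s,R_s)$, where $Q_s$ is the number of jobs and $R_s$ is the residual service time. The empty state is $(0,0)$. Let $\xi_k(s)$ be the age of user $k$'s process divided by $K$, and put
$$\Lambda(s)=\frac1K\sum_{k=1}^Kh(\xi_k(s)).$$
An omitted time argument means time zero. Let $\mathcal F_s$ be generated by the labeled arrivals up to time $s$ and their service times. User $k$ has $\mathcal F_s$-intensity $h(\xi_k(s-))/K$.

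Let $\mathbb P^0$ be the Palm law of arrivals. Under it, one user sends job $0$ at time zero, and the other users are independent and stationary. Job $0$ enters service at time $\omega$ and has service time $S_0$. We use two standard facts [17].

- *Papangelou's formula.* For bounded $\varphi$,
$$\Delta(\varphi):=\mathbb E^0\varphi(Z_{0-})-\mathbb E\varphi(Z_0)=\mathbb E[(\Lambda-1)\varphi(Z_0)]. \tag{3}$$
The same formula holds for any bounded function of the strict past, so arrivals almost surely do not coincide with departures.
- *Campbell's formula.* Consider stationary input of rate $\nu$ and a jointly stationary random measure carried by the open service intervals. Its mean mass per unit time is $\nu$ times the $\mathbb P^0$-mean of its mass in $(\omega,\omega+S_0)$. In particular, for $\phi\ge0$ with $\phi(0)=0$,
$$\mathbb E\phi(R_0)=\nu\,\mathbb E\int_0^S\phi(r)\,dr. \tag{4}$$

## III. General Input: $\mathsf{G/GI/1}$ Queues

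In this section, the input is any stationary simple point process with almost sure long-run rate $\nu\in(0,1/\rho)$ whose arrivals do not coincide with departures. Let $\pi$ be the queue-length law that its arrivals see.

### A. Comparison with the $\mathsf{M/GI/1}$ Queue

Let $Q^*\sim\pi^*$, and let $N^*(r)$ be an independent Poisson variable of mean $r$. Define
$$\gamma(j)=f(j+1)-f(j)+\frac{\mathbb Ef(j+Q^*)-\mathbb Ef(Q^*)}{1-\rho}, \tag{5}$$
and set $g(0,0)=0$ and $g(q,r)=\mathbb E\gamma(q-1+N^*(r))$ for $q\ge1$.

**Lemma 2.** *The functions $\gamma$ and $g$ take values in an interval of length $1/(1-\rho)$ that contains zero, and $\gamma$ is constant on $\{j\ge b\}$. Moreover,*
$$\nu(\pi f-\pi^*f)=\nu\,\mathbb E^0g(Z_{0-})-\mathbb Eg(Z_0). \tag{6}$$

*Proof:* See App. B. ∎

For $\nu=1$, the approximation error is therefore the difference between an arrival average and a time average of one bounded function.

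### B. Effect of One Additional Arrival

Let $\mathcal P_t$ be the semigroup of $Z$ under unit-rate Poisson arrivals. Define
$$D\varphi(q,r)=\varphi(q+1,r)-\varphi(q,r)\quad(q\ge1),\qquad D\varphi(0,0)=\mathbb E\varphi(1,S)-\varphi(0,0).$$
The accumulated effect of one extra arrival up to time $y$ is $H_y\varphi=\int_0^yD\mathcal P_t\varphi\,dt$.

**Lemma 3.** *For bounded $\varphi$ and $T>0$, the variable*
$$\varphi(Z_T)-\mathcal P_T\varphi(Z_0)-\int_{(0,T]}D\mathcal P_{T-s}\varphi(Z_{s-})\,(N(ds)-ds)$$
*has conditional mean zero given $Z_0$ and the entire labeled arrival process.*

*Proof:* See App. C. ∎

For $\ell\in(0,\infty]$, let $g^{(\ell)}(q,r)=g(q,r)\mathbf 1\{r\le\ell\}$.

**Lemma 4.** *For all $y\ge0$ and all states $(q,r)$,*
$$|H_yg^{(\ell)}(q,r)|\le\frac{\rho}{(1-\rho)^2}+\frac{\sqrt{\min\{r,\ell,b\}}}{2(1-\rho)} .$$

*Proof:* See App. C. ∎

By (4), $\mathbb E\sqrt{R_0}$ is finite exactly when $\mathbb ES^{3/2}$ is. This is the origin of the moment threshold below.

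## IV. Multiuser Input: $\sum_k\mathsf{GI}_k/\mathsf{GI}/1$ Queues

We return to the $K$-user system, for which (6) reads $\pi_Kf-\pi^*f=\Delta(g)$.

### A. Arbitrary Inter-Arrival Densities

Let $\delta_K=\mathbb E|K^{-1}\sum_kh(\xi_k)-1|$. Let $\varepsilon_T$ be the stationary probability that the server is busy throughout $[-T,0)$.

**Theorem 1.** *Let $A$ have any density, possibly depending on $K$. For every $T>0$,*
$$|C_K-C^*|\le\frac{c_{\max}}{1-\rho}\min\left\{\frac{\delta_K}2,\ \frac{2\varepsilon_T}{\rho}+F\Big(\frac{\lambda T}K\Big)+\frac{\lambda T}K\right\}.$$

*Proof:* By (2) and Lem. 2, it suffices to bound the total variation distance between the law of $Z_{0-}$ under $\mathbb P^0$ and that of $Z_0$ under $\mathbb P$. By (3), this distance is at most $\delta_K/2$.

For the other bound, use symmetry to let user 1 send job $0$. Couple the two systems so that the other users have identical arrivals and service times. User 1 sends in $[-T,0)$ with probability $F(T/K)$ in the Palm system, and with probability at most $T/K$ in the stationary system.

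Suppose that user 1 sends in neither, and that each system is empty at some time in $[-T,0)$. By monotonicity of the workload, each then agrees at time $0-$ with the queue started empty at $-T$. The two states are therefore equal.

Let $\varepsilon_T^0$ be the Palm analogue of $\varepsilon_T$. If a job finds that the server has been busy for the last $T$ time units, the same is true at every instant of its service. This event is independent of its service time, so Campbell's formula gives $\rho\varepsilon_T^0\le\varepsilon_T$. Adding the four failure probabilities proves the bound. ∎

**Remark.** For $B=[-T,T)$, we have $\varepsilon_T\le\epsilon$. Considering a user's first arrival in $[-T,0)$ and the next gap gives $g_1(K,B)\ge\lambda|B|F(\lambda T/K)\bar F(\lambda T/K)$. For sparse users, the second bound thus gains a factor of order $\lambda|B|$ in the last two terms of (1).

For any fixed $A$, the law of large numbers gives $\delta_K\to0$, and $\delta_K$ does not involve the service law. Also, $\delta_K^2\le\operatorname{Var}h(\xi)/K$. When this variance is finite, Newell's condition $K(1-\rho)^2\to\infty$ is sufficient for convergence, even if the service law varies with $K$.

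### B. Capacity Approximation for Regular Sources

From now on, $A$ is regular. We improve the order $K^{-1/2}$ by using the fact that $\Lambda-1$ and $g(Z_0)$ are only weakly correlated. Define
$$U=\frac1{\sqrt K}\sum_km(\xi_k,0),\qquad V_t=\frac1{\sqrt K}\sum_kn(\xi_k,t),\qquad\Gamma=\int_0^\infty|V_t|\,dt,$$
$$\Theta_t=UV_t+\frac1K\sum_kh(\xi_k)\big(n(0,t)-n(\xi_k,t)\big),\qquad\Xi=\Gamma^2+\frac1K\sum_kw(\xi_k)^2 .$$
We write $V_t(s)$, $\Xi(s)$, and so on, when the ages are taken at time $s$. By Lem. 1, $h\le\kappa w$ and $|U|\le\Gamma$. Hence
$$\sqrt K\,|\Lambda-1|=|U|\le\Xi,\qquad\int_0^\infty|\Theta_t|\,dt\le\kappa\Xi. \tag{7}$$

**Lemma 5.** *We have $\mathbb E\Xi+\mathbb E^0\Xi\le\kappa$. For every measurable $\phi\ge0$ with $\phi(0)=0$,*
$$\mathbb E[\Xi\,\phi(R_0)]\le\kappa\,\mathbb E\phi(R_0).$$

*Proof:* See App. D. ∎

**Lemma 6.** *If $\varphi$ is bounded and $\mathbb E[\Xi\sup_y|H_y\varphi(Z_0)|]<\infty$, then*
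$$K\Delta(\varphi)=\mathbb E\int_0^\infty\Theta_t\,H_{Kt}\varphi(Z_0)\,dt .$$

*Proof:* See App. E. ∎

**Theorem 2.** *Let $A$ be regular. There is a constant $\kappa$, depending only on the law of $A$, such that for every $K$, every service law with $\rho<1$, and every channel,*
$$|C_K-C^*|\le\frac{\kappa c_{\max}}{K}\left(\frac1{(1-\rho)^2}+\frac{\mathbb E\big[\lambda S\sqrt{\min\{\lambda S,K,b\}}\big]}{1-\rho}\right).$$

*Proof:* Lems. 4–6 and (7) give
$$|\Delta(g^{(\ell)})|\le\frac\kappa K\left(\frac1{(1-\rho)^2}+\frac{\mathbb E\sqrt{\min\{R_0,\ell,b\}}}{1-\rho}\right). \tag{8}$$
If $b\le K$, take $\ell=\infty$. Otherwise take $\ell=K$. By (3), (7), and Lem. 5, the remaining part satisfies
$$|\Delta(g-g^{(K)})|\le\frac{\mathbb E[\Xi;R_0>K]}{(1-\rho)\sqrt K}\le\frac{\kappa\,\mathbb P[R_0>K]}{(1-\rho)\sqrt K}\le\frac{\kappa\,\mathbb E\sqrt{\min\{R_0,K\}}}{(1-\rho)K}.$$
By (4), $\mathbb E\sqrt{\min\{R_0,K,b\}}\le\mathbb E[S\sqrt{\min\{S,K,b\}}]$. In both cases the claim follows from (2). ∎

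**Corollary 1.** *Let $A$ be regular and fix $\rho$.*

1. *For $p\ge1$, the error is $O(c_{\max}K^{-\min\{p-1/2,1\}})$, uniformly over channels and over service laws with a common bound on $\mathbb E(\lambda S)^p$.*
2. *If $b<\infty$, the error is at most $\kappa c_{\max}(1+\sqrt b)/(K(1-\rho)^2)$ for every service law.*

*Proof:* For $1\le p\le3/2$, use $x\sqrt{\min\{x,K\}}\le x^pK^{3/2-p}$. Larger $p$ reduce to $p=3/2$. For the second part, bound the minimum by $b$. ∎

For a channel whose quality steps down at $b=1$, deterministic service maximizes $C^*$ [1, Cor. 6]. With $K$ regular users, it is therefore within $O(1/K)$ of optimal among all service laws of the same mean, including laws chosen with knowledge of $K$.

### C. The First-Order Correction

Keep the service law fixed, and let
$$c(P_X,\nu)=\nu\sum_q\pi^*_\nu(q)I(P_X,W_q)$$
be the information rate per unit time under Poisson arrivals of rate $\nu$. Let $\mathcal O$ be the set of input distributions that attain $C^*$.

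**Theorem 3.** *Fix a regular $A$, a service law with $\rho<1$, and a channel. Suppose that $\mathbb ES^{3/2}<\infty$ or $b<\infty$. Then $c(P_X,\cdot)$ has a second-order Taylor expansion at $\lambda$. If $\frac12c''(P_X)$ denotes the coefficient of $(\nu-\lambda)^2$, then*
$$C_K=C^*+\frac{\lambda}{2K}\max_{P_X\in\mathcal O}\big[(a(0)-1)\,c''(P_X)\big]+o(1/K).$$

*Proof:* See App. F. ∎

To first order, the inter-arrival law thus enters only through $a(0)$.

**Example.** Take exponential service and a binary channel that is noiseless for $q\le b$ and useless for $q>b$. At the uniform input, $c(P_X,\nu)=\nu-\nu(\nu\mathbb ES)^{b+1}$. Hence
$$K(C_K-C^*)\to(1-a(0))\binom{b+2}2\rho^{b+1}.$$
Suppose $a(0)\ne1$ and take $b=\lfloor1/(1-\rho)\rfloor$. The limit has order $(1-\rho)^{-2}$ as $\rho\uparrow1$, so the exponent two in Thm. 2 cannot be reduced.

### D. Optimality of the Rates

The lower bounds come from rare service times that are comparable to one user's inter-arrival time. During such a service, the variance of the number of arrivals differs from the Poisson value by a constant factor.

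Let $v(t)$ be the variance of the number of points in $(0,t]$ of the stationary renewal process with inter-arrival time $A$. Counting pairs of points gives
$$v(t)=t+2\int_0^t(t-y)(u(y)-1)\,dy .$$
If $v(t)=t$ for all $t$, then $u\equiv1$ and $A$ is exponential. For $0<\ell<s$, put
$$J_\ell(s)=\mathbb E^0\Big[\int_{(\omega,\omega+s-\ell]}g(Z_{t-})(N(dt)-dt)\ \Big|\ S_0=s\Big].$$
Lem. 2 and Campbell's formula give
$$\pi_Kf-\pi^*f=\Delta(g^{(\ell)})+\mathbb E[J_\ell(S);S>\ell]. \tag{9}$$

**Lemma 7.** *We have $|J_\ell(s)|\le\kappa s/(1-\rho)$. Now fix $\rho$ and $\tau>0$. Let $K\to\infty$ along a sequence, with service laws of mean $\rho$ for which the laws $\pi^*$ are tight. If $f(q)=\mathbf 1\{q>\tau K\}$ and $\ell=o(\sqrt K)$, then*
$$\frac{J_\ell(\tau K)}{\sqrt K}\to\chi:=\frac{\sqrt{v(\tau)}-\sqrt\tau}{\sqrt{2\pi}\,(1-\rho)} .$$

*Proof:* See App. G. ∎

Let $\mathcal E_K(p)$ be the supremum of $|C_K-C^*|$ over binary-input channels and over service laws with $\lambda\mathbb ES=\rho$ and $\mathbb E(\lambda S)^p\le2$. We write $\asymp$ when the ratio of two quantities lies between positive constants for all large $K$.

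**Theorem 4.** *Fix $\rho\in(0,1)$ and a regular, non-exponential $A$.*

1. *For $1\le p<3/2$, we have $\mathcal E_K(p)\asymp K^{-(p-1/2)}$.*
2. *If $a(0)\ne1$, then $\mathcal E_K(p)\asymp K^{-1}$ for $p\ge3/2$.*
3. *There are a fixed binary channel and a fixed service law of load $\rho$, with $\mathbb ES^p<\infty$ for all $1\le p<3/2$, such that $\limsup_KK|C_K-C^*|=\infty$.*

*Proof:* The upper bounds follow from Cor. 1. For $E\subset\mathbb Z_+$, the binary channel that is useless on $E$ and noiseless elsewhere has $|C_K-C^*|=|\pi_K(E)-\pi^*(E)|$. Choose $\tau$ with $v(\tau)\ne\tau$, so that $\chi\ne0$.

1) Let $s=\tau K>1$, $f=\mathbf 1\{q>s\}$, and $0<\theta<\rho$. Let $S=s$ with probability $\theta/s$, and otherwise let $S=(\rho-\theta)/(1-\theta/s)<1$. Then $\mathbb ES=\rho$.

Along any sequence with $K\to\infty$ and $\theta\to0$, we have $S\to\rho$ in probability. By the Pollaczek–Khinchine formula [1, Cor. 2], $\pi^*$ converges to the $\mathsf{M/D/1}$ law, so Lem. 7 applies. Hence there are $K_0$ and $\theta_0\in(0,\rho)$ such that $|J_1(s)|\ge|\chi|\sqrt K/2$ whenever $K\ge K_0$ and $\theta\le\theta_0$. For these values, (8) and (9) with $\ell=1$ give
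$$|\pi_Kf-\pi^*f|\ge\frac{|\chi|\theta}{2\tau\sqrt K}-\frac{\kappa}{K(1-\rho)^2}.$$
Take $\theta=\theta_0s^{1-p}$. Then $\mathbb ES^p\le1+\theta_0\le2$. The first term has order $K^{1/2-p}$ and dominates the second.

2) Take deterministic service and $E=\{q\ge1\}$. At the uniform input, $c(P_X,\nu)=\nu(1-\nu\rho)$. Thm. 3 gives $K(C_K-C^*)\to(1-a(0))\rho\ne0$.

3) Choose integers with $K_{i+1}\ge e^{K_i}$, and put $s_i=\tau K_i$ and $\theta_i=K_i^{-1/2}\log K_i$. Take $K_1$ so large that $s_1>1$ and $\sum_i\theta_i<\rho$. Give $s_i$ probability $\theta_i/s_i$, and put the remaining probability at the point of $(0,1)$ that makes $\mathbb ES=\rho$. For $1\le p<3/2$, we have $\mathbb ES^p\le1+\sum_i\theta_is_i^{p-1}<\infty$.

Apply (9) with $K=K_i$, $\ell=s_{i-1}=O(\log K)$, and $f=\mathbf 1\{q>s_i\}$. By (8), the first term is $O(\sqrt{\log K}/K)$. By Lem. 7, the atom at $s_i$ contributes $(\chi/\tau+o(1))(\log K)/K$. The later atoms contribute $O(\sum_{j>i}\theta_j)=o(1/K)$.

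The signed measures $K(\pi_K-\pi^*)$ are therefore unbounded in total variation. Nikodym's theorem [20, Sec. IV.9] says that a family of finite signed measures that is bounded on each measurable set is bounded in total variation. Hence $K|\pi_K(E)-\pi^*(E)|$ is unbounded for some fixed $E$. ∎

## V. Conclusion

For identical regular renewal sources at a fixed load, the $\mathsf{M/GI/1}$ capacity is accurate to $O(1/K)$ when the service time has a finite $3/2$ moment or the channel is eventually constant in the queue length. The correction is determined by $a(0)$ and by the curvature of the Poisson information rate as a function of the arrival rate. Under a $p$th moment bound with $1\le p<3/2$, the worst-case error for non-Poisson sources has order $K^{-(p-1/2)}$.

Sharp rates for non-regular densities, where we have only Thm. 1, and for users with different laws are not settled here.

## Appendix A: Proof of Lem. 1

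Def. 1 at $x=0$ gives $a'\in L^1$. Let hats denote Laplace transforms. Since $z\widehat{\bar F}(z)=1-\hat a(z)$, for $\operatorname{Re}z>0$ we have
$$z\hat u(z)=\frac{\hat a(z)}{\widehat{\bar F}(z)}=\frac{a(0)+\hat a(z)+\widehat{a'}(z)}{1-\hat a(z)+\widehat{\bar F}(z)} .$$
The last denominator equals $(1+z)\widehat{\bar F}(z)$. It has no zero in $\operatorname{Re}z\ge0$, because $\widehat{\bar F}(0)=1$ and $|\hat a(z)|<1$ for $z\ne0$.

The Paley–Wiener theorem [19, Ch. 2] states that if $k\in L^1(\mathbb R_+)$ and $1+\hat k$ has no zero in this half-plane, then $1/(1+\hat k)=1+\hat k_1$ for some $k_1\in L^1(\mathbb R_+)$. It follows that $u$ is absolutely continuous, with $u(0)=a(0)$ and $u'\in L^1$. Letting $z\downarrow0$ gives $u(\infty)=1$, and hence $m(x,\infty)=0$. Differentiating $m$ in $t$ proves part 1, with
$$-n(x,\cdot)=a_x'+a(0)a_x+a_x*u',\qquad\beta_1=(1+a(0))\beta+\beta*|u'| .$$

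Starting from age $x$, the age at time $s$ has an atom of mass $\bar F(x+s)/\bar F(x)$ at $x+s$. It also has density $(1+m(x,s-y))\bar F(y)$ on $0<y<s$. We have
$$w(x+s)^2\bar F(x+s)\le\mathbb E[w(A)^2;A>x],\qquad\int_0^\infty w^2\bar F\le\mathbb E[Aw(A)^2].$$
Thus we may take $\bar w(x)=\mathbb E[w(A)^2\mid A>x]+\kappa w(x)$. Its first term is finite at zero and integrates against $\bar F$ to $\mathbb E[Aw(A)^2]$. This proves part 3.

After integration over any interval of $t$, the identities for $m$ in part 2 follow by counting expected renewals, using the Markov property and stationarity. Both sides are continuous in $t$ by parts 1 and 3, so the identities hold for every $t$. Fubini's theorem then gives those for $n$. ∎

## Appendix B: Proof of Lem. 2

Let $\bar f=f-\pi^*f$. The $\mathsf{M/GI/1}$ departure chain moves from $j$ to $(j-1)^++N^*(S)$. Its stationary law is $\pi^*$, and $\pi^*(0)=1-\rho$.

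Let $\psi(j)$ be the expected sum of $\bar f$ along this chain, started at $j$, before it first visits zero. Thus $\psi(0)=0$. Then
$$\psi(j)-\mathbb E\psi\big((j-1)^++N^*(S)\big)=\bar f(j). \tag{10}$$
For $j\ge1$, this follows by conditioning on the first step. For $j=0$, it holds because the expected sum of $\bar f$ over a cycle is zero.

The chain moves down by at most one. Its passage from $j+1$ to $j$ is a translate of its passage from $1$ to $0$, and states $0$ and $1$ have the same transition law. By the cycle formula for $\pi^*$, this passage visits $j+q$, for $q\ge1$, on average $\mathbf 1\{q=1\}+\pi^*(q)/\pi^*(0)$ times. Therefore
$$\psi(j+1)-\psi(j)=\bar f(j+1)+\sum_{q\ge1}\frac{\pi^*(q)}{1-\rho}\bar f(j+q)=\gamma(j).$$
The weights sum to $1/(1-\rho)$, and $\bar f\in[-\pi^*f,1-\pi^*f]$. This proves the assertions about $\gamma$ and the range of $g$. It also shows that $\psi$ is Lipschitz with constant $1/(1-\rho)$.

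Put $G(j,r)=\mathbb E\psi(j+N^*(r))$, so that
$$G(j+1,r)-G(j,r)=\partial_rG(j,r)=g(j+1,r).$$
During a service, we consequently have
$$dG(Q_t-1,R_t)=g(Z_{t-})\,(N(dt)-dt). \tag{11}$$

Work under $\mathbb P^0$, and let $Y_i$ be the number of jobs left behind by job $i$. This sequence is stationary. Its marginal is $\pi$, since upcrossings and downcrossings of each level have equal rates. When job $0$ enters service, $L=(Y_{-1}-1)^+$ jobs are waiting, and $S_0$ is independent of $Y_{-1}$.

By Campbell's formula, the mean number of arrivals during a service is at most one. Hence $\psi(Y_0)-\psi(Y_{-1})$ is integrable. An integrable difference of identically distributed variables has mean zero, as one sees by truncation. Thus (10) and (11) yield
$$\pi f-\pi^*f=\mathbb E^0[\psi(Y_0)-G(L,S_0)]=\mathbb E^0\int_{(\omega,\omega+S_0)}g(Z_{t-})(N(dt)-dt).$$
Since $g$ vanishes at the empty state, Campbell's formula gives (6). ∎

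## Appendix C: Proofs of Lems. 3 and 4

*Lem. 3.* Given the arrivals, the index of the last job to enter service by time zero is a stopping time for the sequence of service times. The state $Z_0$ is determined by the service times up to that index, so the later ones remain i.i.d. under the conditioning. Hence $Z$ moves by the kernel $\mathrm{Id}+D$ at arrivals, and by the no-arrival semigroup $\tilde{\mathcal P}_t$ between them.

Conditioning on the first Poisson arrival gives, for $0\le y\le t$,
$$\tilde{\mathcal P}_y\mathcal P_{t-y}\varphi=e^{y-t}\tilde{\mathcal P}_t\varphi+\int_y^te^{y-s}\tilde{\mathcal P}_s(\mathrm{Id}+D)\mathcal P_{t-s}\varphi\,ds .$$
The left side is therefore absolutely continuous in $y$, with derivative $-\tilde{\mathcal P}_yD\mathcal P_{t-y}\varphi$.

Let $e(s)$ be the conditional mean of $D\mathcal P_{T-s}\varphi(Z_{s-})$. It follows that the conditional mean of $\mathcal P_{T-s}\varphi(Z_s)$ has derivative $-e(s)$ between arrivals and jumps by $e(s)$ at arrivals. Integrating over $(0,T]$ proves the lemma. ∎

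*Lem. 4.* Write $\varphi=g^{(\ell)}$, whose oscillation is at most $1/(1-\rho)$. Let $[j]$ denote the initial condition with $j$ jobs and a fresh service time, where $[0]$ is the empty state. Put
$$d_y(j)=\int_0^y\big(\mathcal P_t\varphi[j+1]-\mathcal P_t\varphi[j]\big)\,dt .$$
From $[j+1]$, the $\mathsf{M/GI/1}$ queue reaches $[j]$ after a time $\zeta$ distributed as a busy period, so $\mathbb E\zeta=\rho/(1-\rho)$. By the strong Markov property,
$$d_y(j)=\mathbb E_{[j+1]}\Big[\int_0^{\min\{\zeta,y\}}\varphi(Z_t)\,dt-\int_{(y-\zeta)^+}^y\mathcal P_t\varphi[j]\,dt\Big]. \tag{12}$$
The two intervals have the same length, so $|d_y(j)|\le\rho/(1-\rho)^2$. Since $H_y\varphi(0,0)=d_y(0)$, this settles the empty state.

For $q\ge1$ and $t<r$, we have $\mathcal P_t\varphi(q,r)=g(q,r)\mathbf 1\{r-t\le\ell\}$. At time $r$, the queues started from $(q,r)$ and $(q+1,r)$ are in $[j]$ and $[j+1]$, where $j=q-1+N^*(r)$. Hence
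$$H_y\varphi(q,r)=Dg(q,r)\int_0^{\min\{y,r\}}\mathbf 1\{r-t\le\ell\}\,dt+\mathbb E\,d_{(y-r)^+}(q-1+N^*(r)). \tag{13}$$
It remains to bound $\min\{r,\ell\}|Dg(q,r)|$. Poisson summation by parts gives
$$rDg(q,r)=\mathbb E\big[(N^*(r)-r)\,\gamma(q-1+N^*(r))\big].$$
Any constant may be subtracted from $\gamma$ here. Subtracting the midpoint of its range gives $r|Dg|\le\sqrt r/(2(1-\rho))$. This implies
$$\min\{r,\ell\}|Dg|\le\frac{\sqrt{\min\{r,\ell\}}}{2(1-\rho)} .$$
If $r\ge b$, subtract $\gamma(b)$ instead. Then
$$(1-\rho)\,r|Dg|\le\mathbb E[r-N^*(r);N^*(r)<b]=b\,\mathbb P[N^*(r)=b]\le\sqrt{b/(2\pi)},$$
where the last step uses Stirling's inequality. These two estimates prove the lemma. ∎

## Appendix D: Proof of Lem. 5

Under $\mathbb P$, the ages are i.i.d. copies of $\xi$. Under $\mathbb P^0$, one of them is replaced by zero. Under either law, Lem. 1 gives $\|V_t\|_2\le\kappa\beta_1(t)$ for almost every $t$. Minkowski's inequality gives $\|\Gamma\|_2\le\kappa$, and the first claim follows.

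Let $\Omega=K^{-1}\sum_k\bar w(\xi_k)$. Given $\mathcal F_0$, the ages evolve independently. For $s\ge0$ and almost every $t$, Lem. 1 shows that $V_t(s)$ has conditional mean $V_{t+s/K}(0)$ and conditional variance at most $\beta_1(t)^2\Omega$. Minkowski's inequality now gives
$$\mathbb E^0[\Gamma(s)^2\mid\mathcal F_0]^{1/2}\le\int_0^\infty\big(|V_{t+s/K}(0)|+\beta_1(t)\sqrt\Omega\big)dt\le\Gamma(0)+\kappa\sqrt\Omega .$$
Therefore $\mathbb E^0[\Xi(s)\mid\mathcal F_0]\le2\Gamma(0)^2+\kappa\Omega$. This bound does not depend on $s$, so it also holds at nonnegative $\mathcal F_0$-measurable times.

Both $\omega$ and $S_0$ are $\mathcal F_0$-measurable, and $S_0$ is independent of the ages. By Campbell's formula,
$$\mathbb E[\Xi\phi(R_0)]=\mathbb E^0\int_0^{S_0}\Xi(\omega+S_0-r)\phi(r)\,dr\le\mathbb E^0[2\Gamma^2+\kappa\Omega]\ \mathbb E\int_0^S\phi(r)\,dr .$$
The first factor is at most $\kappa$, and the second equals $\mathbb E\phi(R_0)$ by (4). ∎

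## Appendix E: Proof of Lem. 6

Fix $T>0$ and put
$$M_s=\frac1K\sum_km\big(\xi_k(s),(T-s)/K\big),\qquad0\le s\le T.$$
By Lem. 1, this is a right-continuous, square-integrable $\mathcal F_s$-martingale with $M_T=\Lambda(T)-1$. By (3) and stationarity, $\Delta(\varphi)=\mathbb E[M_T\varphi(Z_T)]$.

Since $M_T$ is a function of the labeled arrivals, we may multiply the variable in Lem. 3 by $M_T$ and take expectations. All terms are integrable because $N(0,T]\in L^2$. Optional stopping at the arrival times and at fixed times then gives
$$\Delta(\varphi)=\mathbb E[M_0\mathcal P_T\varphi(Z_0)]+\mathbb E\int_{(0,T]}M_s\,D\mathcal P_{T-s}\varphi(Z_{s-})(N(ds)-ds).$$

Write $y=T-s$. If user $k$ sends at time $s$, then
$$M_s=M_{s-}+\frac1K\big(m(0,y/K)-m(\xi_k(s-),y/K)\big).$$
The right side is predictable. We may therefore replace user $k$'s counting measure by $K^{-1}h(\xi_k(s-))\,ds$. After shifting time $s$ to zero, the coefficient of $D\mathcal P_y\varphi(Z_0)$ is
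$$\frac{\Lambda-1}K\sum_km(\xi_k,y/K)+\frac1{K^2}\sum_kh(\xi_k)\big(m(0,y/K)-m(\xi_k,y/K)\big)=\frac1K\int_{y/K}^\infty\Theta_t\,dt .$$
Fubini's theorem gives
$$\Delta(\varphi)=\mathbb E[M_0\mathcal P_T\varphi(Z_0)]+\frac1K\,\mathbb E\int_0^\infty\Theta_t\,H_{\min\{Kt,T\}}\varphi(Z_0)\,dt .$$
Let $T\to\infty$. The first term vanishes because $\mathbb E|M_0|\le\kappa\int_{T/K}^\infty\beta_1$. The second converges by (7) and dominated convergence. ∎

## Appendix F: Proof of Thm. 3

Fix $f$, and let $\phi(r)=\sqrt{\min\{r,b\}}$. By the hypothesis and (4), $\mathbb E\phi(R_0)<\infty$. Write $\mathbb E_\nu\varphi$ for the stationary mean of $\varphi(Z_0)$ under Poisson arrivals of rate $\nu$.

*Step 1: Long-time limits.* The $\mathsf{M/GI/1}$ queue is regenerative, and its cycle length has a density and a finite mean. Hence $\mathcal P_t\varphi(0,0)\to\mathbb E_1\varphi$ for bounded measurable $\varphi$ [18, Ch. VI]. The time to empty from $(q,r)$ has mean $(r+(q-1)\rho)/(1-\rho)$. Thus $\mathcal P_t\varphi\to\mathbb E_1\varphi$ uniformly on bounded sets of states.

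By (12), the bounded quantity $d_y(j)$ converges for every $j$ as $y\to\infty$. By (13), $H_yg$ converges uniformly on bounded sets to a function $H_\infty g$, which obeys the bound of Lem. 4.

*Step 2: Asymptotic independence.* We show that, for bounded $\varphi$ and almost every $t$,
$$\mathbb E[\Theta_t\varphi(Z_0)]\to n(0,t)\,\mathbb E_1\varphi\qquad(K\to\infty). \tag{14}$$
Since $\mathbb E[UV_t]=\mathbb E[h(\xi)n(\xi,t)]$, we have $\mathbb E\Theta_t=n(0,t)$.

The variables $\Theta_t$ are uniformly integrable in $K$. Indeed, $U^2$ and $V_t^2$ are uniformly integrable by the central limit theorem and the constancy of their means. The remaining term is an average of integrable i.i.d. variables.

The laws of $Z_0$ are tight in $K$. The law of $R_0$ is fixed by (4), and the law of $Q_0$ tends to $\pi^*$ by (3) and Lem. 2, applied with $b=\infty$.

Fix $T$. For $p\in\{1,2\}$ and any $\upsilon$ with $\upsilon(\xi)\in L^p$, we have $\|\upsilon(\xi_1(T))-\upsilon(\xi_1(0))\|_p\to0$ as $K\to\infty$. This holds for bounded continuous $\upsilon$ because the normalized age runs for time $T/K$. It extends to general $\upsilon$ by approximation and stationarity. Independence of the users then gives $\Theta_t(T)-\Theta_t(0)\to0$ in $L^1$.

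Next, condition $\varphi(Z_T)-\mathcal P_T\varphi(Z_0)$ on the ages at time zero. The result is bounded. By Lem. 3, its $L^1$ norm is at most $2\|\varphi\|_\infty T\delta_K\to0$. Stationarity and uniform integrability therefore give
$$\mathbb E[\Theta_t\varphi(Z_0)]=\mathbb E[\Theta_t(T)\varphi(Z_T)]=\mathbb E[\Theta_t\mathcal P_T\varphi(Z_0)]+o(1).$$
As $T\to\infty$, the last expectation tends to $n(0,t)\mathbb E_1\varphi$ uniformly in $K$, by Step 1, tightness, and uniform integrability. This proves (14).

*Step 3: The limit in $K$.* By Lems. 2 and 6,
$$K(\pi_Kf-\pi^*f)=\int_0^\infty\mathbb E[\Theta_tH_{Kt}g(Z_0)]\,dt .$$
By (7) and Lems. 4 and 5, the event $\{R_0>\ell\}$ contributes at most a constant times $\mathbb E[1+\phi(R_0);R_0>\ell]$. This tends to zero as $\ell\to\infty$, uniformly in $K$.

On $\{R_0\le\ell\}$, the difference $H_{Kt}g(Z_0)-H_\infty g(Z_0)$ is bounded and tends to zero in probability. We may thus apply (14) to $\varphi=\mathbf 1\{r\le\ell\}H_\infty g$. Since $\mathbb E|\Theta_t|\le\kappa\beta_1(t)$, dominated convergence applies in $t$. Finally, $\int_0^\infty n(0,t)\,dt=a(0)-1$. Letting $\ell\to\infty$, we obtain
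$$K(\pi_Kf-\pi^*f)\to(a(0)-1)\,\mathbb E_1H_\infty g. \tag{15}$$

*Step 4: Identification of the limit.* Poisson arrivals see time averages. For rate $\nu$ near one, Lems. 2 and 3 therefore give
$$\nu(\pi_\nu^*f-\pi^*f)=(\nu-1)\mathbb E_\nu g,\qquad\mathbb E_\nu\varphi-\mathbb E_\nu\mathcal P_T\varphi=(\nu-1)\mathbb E_\nu H_T\varphi .$$
The first identity, applied to all indicator functions, and (4) show that the state laws are tight as $\nu\to1$. The second identity and Step 1 then give $\mathbb E_\nu\varphi\to\mathbb E_1\varphi$ for bounded $\varphi$. By (4) and Lem. 4, truncation in $r$ extends this to $\varphi=H_\infty g$.

Now take $\varphi=g$ in the second identity, let $T\to\infty$, and substitute in the first:
$$\nu\,\pi^*_\nu f=\nu\,\pi^*f+(\nu-1)\mathbb E_1g+(\nu-1)^2\,\mathbb E_\nu H_\infty g .$$
Thus $\nu\pi_\nu^*f$ has a second-order expansion at $\nu=1$, with quadratic coefficient $\mathbb E_1H_\infty g$.

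*Step 5: Optimization of the input.* Apply (15) and Step 4 to the finitely many functions $f(q)=\mathbf 1\{W_q=W\}$, $W\in\mathcal W$. Uniformly in $P_X$,
$$\sum_q\pi_K(q)I(P_X,W_q)=c(P_X,1)+\frac{a(0)-1}{2K}\,c''(P_X)+o(1/K).$$
Both $c(\cdot,1)$ and $c''$ are continuous on the compact simplex. Evaluating at points of $\mathcal O$ gives the required lower bound on $C_K$. Every limit point of maximizers of the left side lies in $\mathcal O$, which gives the upper bound. ∎

## Appendix G: Proof of Lem. 7

Work under $\mathbb P^0$, with $\psi$ and $L=N(0,\omega]$ as in App. B. Put $N'=N(\omega,\omega+s-\ell]$. The arrivals and $\omega$ are independent of $S_0$. Hence (11) gives
$$J_\ell(s)=\mathbb E^0\big[\psi(L+N'+N^*(\ell))-\psi(L+N^*(s))\big], \tag{16}$$
where the two Poisson variables are independent of each other and of the system.

For all $t$, we have $|\sum_km(\xi_k,t)|\le\sqrt K\,\Gamma$. Thus every $\mathcal F_0$-measurable interval $\mathcal I\subset(0,\infty)$ satisfies
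$$\big|\mathbb E^0[N(\mathcal I)\mid\mathcal F_0]-|\mathcal I|\big|\le|\mathcal I|\,\Gamma/\sqrt K. \tag{17}$$
By Lem. 5, $\mathbb E^0N'\le\kappa s$. The first claim follows from (16) and the Lipschitz bound on $\psi$.

Now let $s=\tau K$ and $b=\lfloor s\rfloor$. By Lem. 2 and (3), the total variation distance between $\pi_K$ and $\pi^*$ tends to zero. Hence $L=(Y_{-1}-1)^+$ is tight. So is $\omega$, because
$$\mathbb P^0[\omega>T]\le\mathbb P^0[L\ge T/2]+\mathbb P^0[N(0,T]<T/2],$$
and $N(0,T]$ converges in law to a Poisson variable of mean $T$ [3].

We have $|N'-N(0,s]|\le L+N(s-\ell,s+\omega]$. By tightness and (17), this is $o(\sqrt K)$ in probability. The count $N(0,s]$ is the sum of $K-1$ i.i.d. variables with mean $\tau$ and variance $v(\tau)$, and one further variable with a fixed law. The central limit theorem gives
$$\frac{L+N'+N^*(\ell)-b}{\sqrt K}\Rightarrow\sqrt{v(\tau)}\,\mathsf Z_1,\qquad\frac{L+N^*(s)-b}{\sqrt K}\Rightarrow\sqrt\tau\,\mathsf Z_2,$$
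jointly, where $\mathsf Z_1$ and $\mathsf Z_2$ are independent standard normal variables.

For the present $f$, formula (5) reads
$$\gamma(j)=\mathbf 1\{j=b\}+\frac{\mathbb P[Q^*>b-j]-\mathbb P[Q^*>b]}{1-\rho}.$$
Since $Q^*$ is tight, summing over $j$ gives
$$\psi(j)-\psi(b)=\frac{(j-b)^+}{1-\rho}+o(\sqrt K),$$
uniformly for $|j-b|$ at most any fixed multiple of $\sqrt K$. The integrand in (16), divided by $\sqrt K$, therefore converges in law to
$$\frac{\sqrt{v(\tau)}\,\mathsf Z_1^+-\sqrt\tau\,\mathsf Z_2^+}{1-\rho},$$
whose mean is $\chi$.

It remains to check uniform integrability. The integrand is at most $|N'+N^*(\ell)-N^*(s)|/(1-\rho)$ in absolute value. Given $\mathcal F_0$, the variable $N'$ is a sum of $K$ independent counts. Each is stochastically bounded by one plus the number of renewals in $(0,\tau]$ of a process started at age zero. The conditional variance of $N'$ is thus $O(K)$. Together with (17) and Lem. 5, this gives $\mathbb E^0(N'-s)^2=O(K)$. The scaled integrand is bounded in $L^2$, so its mean converges to $\chi$. ∎
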